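# How Large Can the Linear Program Be? Minimax Rates for Averaged Intersection Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the average value of a conditional linear program with $k$ known equality constraints and at most $M$ dual vertices in the unit ball. The right-hand side is a regression function, known only through a first-stage estimate with uniform error $\varepsilon$. Signals have bounded conditional second moments. Suppose every linear combination of the right-hand side obeys a margin condition with a sufficiently large fixed constant. For fixed $k$, the worst-case minimax error from $N$ observations is of order $N^{-1/2}$ plus $\varepsilon^2$ if $k=2$, plus $\min\{M\varepsilon^2,M^{1/3}\varepsilon^{5/3},\varepsilon^{4/3}\}$ if $k=3$, and plus $\min\{M^2\varepsilon^2,\varepsilon\}$ if $k\ge5$. The last rate also holds for $k=4$ up to a logarithm. The classification estimator of Semenova (2023) attains these rates, so no estimator extends its $o(N^{-1/4})$ first-stage requirement to all large programs. If the right-hand side instead has a joint density whose score obeys sub-Gaussian moment bounds, the sharp cost of program size is only $\sqrt{\min(k,\log M)}$.

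## 1 Introduction

Many bounds in economics are values of linear programs (LPs). With covariates, one solves a program at each covariate value and averages the results:

$$\psi_0=\mathbb E_X\min\{q'\beta:\ A\beta=b_0(X),\ \beta\ge0\}=\mathbb E_X\max_{\nu\in T}\nu'b_0(X).\tag{1.1}$$

Here $A\in\mathbb R^{k\times p}$ and $q$ are known, $b_0$ is a vector of regression functions, and $T$ is the vertex set of the dual program. Semenova (2023) uses a first-stage estimate of $b_0$ to assign each observation to a vertex. She shows that misclassification has a second-order effect under a margin condition, so a uniform first-stage error $\varepsilon=o(N^{-1/4})$ is enough for root-$N$ inference.

That theory holds the program fixed. In practice the number of vertices $M$ is large, and it grows as outcomes or latent types are discretized more finely. Khandamiryan and Semenova (2026, Remark 12) leave the case of a growing vertex set open. This paper determines how far the result extends to that case, for any estimator that knows only the accuracy of the first stage.

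The first contribution is the minimax rate when each linear combination of $b_0(X)$ obeys the margin condition. Fix $k$ and a sufficiently large margin constant, and normalize the vertices and the second moments of the signals. In the worst case over programs, the rate is $N^{-1/2}+r_k(M,\varepsilon)$, where

$$r_k(M,\varepsilon):=\begin{cases}\varepsilon^2,&k=2,\\ \min\{M\varepsilon^2,\ M^{1/3}\varepsilon^{5/3},\ \varepsilon^{4/3}\},&k=3,\\ \min\{M^2\varepsilon^2,\ \varepsilon\},&k\ge4.\end{cases}\tag{1.2}$$

The upper and lower bounds match up to constants, except that a factor $\log(2/\varepsilon)$ separates them when $k=4$ and $M<1/\varepsilon$.

With no restriction on $M$, root-$N$ estimation therefore needs first-stage error $N^{-1/4}$ for two constraints, $N^{-3/8}$ for three, and $N^{-1/2}$ for four or more. In the last case orthogonality gives no protection. If the margin constant is allowed to be of order $\sqrt k$, the same failure occurs in an explicit program with $O(\log(1/\varepsilon))$ rows and columns.

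The second contribution is a condition under which large programs are tractable. Suppose $b_0(X)$ has a joint density whose score obeys sub-Gaussian moment bounds with scale $L$. Then the bias is at most of order $L\sqrt{\min(k,\log M)}\,\varepsilon^2$, uniformly in $k$ and $M$. Capped at $\varepsilon$, this order is also minimax once $L$ exceeds a constant multiple of $\sqrt k$, which is its smallest possible order.

**Bounds and conditional linear programs.** Root-$N$ results for averaged maxima under margin conditions include Luedtke and van der Laan (2016), Levis et al. (2023), Ben-Michael (2025) and Whitehouse et al. (2025). Hu et al. (2022) use a similar condition to bound regret in contextual LPs. These papers fix the index set or restrict the optimality gaps directly, which leaves program size inside a constant. Ji et al. (2023) obtain one-sided validity from weak duality and bound the bias by a product of first-stage and dual-solution errors. I know of no earlier lower bound in terms of the size of the program.

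**Lower bounds and convex geometry.** I use the structure-agnostic formulation of Balakrishnan et al. (2023). Lemma A.2 is a version of their mixture argument, and the new work lies in the geometry.

The slicing argument for $k=3$ is a quantitative relative of arguments in Ewald et al. (1970) and Zajíček (1979). Random constructions that put little mass in every strip appear in Carbery (2009). Bounding smoothed curvature by a width is familiar from Abernethy et al. (2014). Related anti-concentration results are due to Beier and Vöcking (2006) and Chernozhukov et al. (2015).

Section 2 describes the problem and the estimator. Section 3 gives the minimax rates. Section 4 lets the number of constraints grow. Appendix A contains the proofs.

## 2 Set-Up

The data are $N$ independent copies of $(X,\mathbf S)$, where $\mathbf S\in\mathbb R^k$ and $b_0(x)=\mathbb E[\mathbf S\mid X=x]$. If $A$ has full row rank and the program has a finite value, duality gives (1.1), with $T$ the vertex set of $\{\nu:A'\nu\le q\}$.

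Conversely, every nonempty polytope can be written as $\{\nu:A'\nu\le q\}$. Its boundedness implies that $A$ has full row rank and that the primal value is finite for every right-hand side. I may therefore specify a program by its dual vertices.

**Notation and Definitions.** Throughout, $k\ge2$, $M\ge2$, $0<\varepsilon\le1$, and $\|\cdot\|$ is the Euclidean norm. The set $T$ has at most $M$ points and lies in the unit ball, which can be arranged by rescaling $q$. Write

$$K:=\operatorname{conv}T,\qquad h(b):=\max_{\nu\in T}\nu'b,\qquad \psi_0=\mathbb E\,h(b_0(X)).$$

Let $\nu(b)$ be a maximizer, with ties broken by a fixed order. A *slab of half-width $t$* is a set $\{y:|v'y-c|\le t\}$ with $\|v\|=1$. Positive constants $c,C$ may change from line to line.

### 2.1 Motivating Examples

**Example 2.1. Few constraints, many types.** Let $\beta$ be a distribution over a grid of $p$ latent types, as in Honoré and Tamer (2006). The constraints match $k-1$ observed probabilities and require $\beta$ to sum to one. Refining the grid leaves $k$ unchanged, while $M$ can grow without limit.

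**Example 2.2. Intersection of two lower bounds.** Let $k=n+1$ and $b=(w,z)\in\mathbb R^n\times\mathbb R$. Consider the larger of an $\ell_1$ bound, such as a rescaled total variation distance, and one further bound:

$$h(w,z)=\max\{\|w\|_1/\sqrt n,\ z\}.\tag{2.1}$$

The dual set is the pyramid $\{(\nu,t):t\ge0,\ \sqrt n|\nu_j|+t\le1\text{ for all }j\}$. The program has $2k-1$ columns and $2^n+1$ dual vertices.

### 2.2 The estimator

I treat the first stage $\widehat b$ as a fixed function, as it is after conditioning on the sample used to fit it. Under cross-fitting, the upper bounds apply to each fold on the event that its first stage has the stated accuracy.

**Definition 1** (Classification estimator and oracle; Semenova (2023)).

$$\widehat\psi:=N^{-1}\sum_{i=1}^N\nu(\widehat b(X_i))'\mathbf S_i,\qquad \widetilde\psi:=N^{-1}\sum_{i=1}^N\nu(b_0(X_i))'\mathbf S_i.$$

The *oracle property* is $\sqrt N(\widehat\psi-\widetilde\psi)=o_P(1)$.

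## 3 Main Result

### 3.1 Assumptions

**ASSUMPTION 3.1** (First-stage rate). $\sup_x\|\widehat b(x)-b_0(x)\|\le\varepsilon$.

**ASSUMPTION 3.2** (Margin for linear combinations). *For all $t>0$,*

$$\sup_{\|v\|=1}\Pr(|v'b_0(X)|\le t)\le\bar Bt.$$

**ASSUMPTION 3.3** (Second moment). $\mathbb E[\mathbf S\mathbf S'\mid X]\preceq I_k$.

Assumption 3.3 implies $\|b_0(X)\|\le1$, and hence $\bar B\ge1$.

These are conditions (3.7)–(3.9) of Semenova (2023), with one correction. Her display (3.8) has an infimum over $v$ inside the probability. That infimum is zero whenever $k\ge2$, so no distribution satisfies the display as printed. Assumption 3.2 follows its verbal description and imposes the margin condition on each linear combination.

**Definition 2** (Minimax risk). Take the covariate space to be $[0,1]^2$. Let $\mathcal P(\widehat b)$ be the set of laws of $(X,\mathbf S)$ that obey Assumptions 3.1–3.3. Define

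$$\mathcal R(T):=\sup_{\widehat b}\ \inf_{\check\psi}\ \sup_{P\in\mathcal P(\widehat b)}\mathbb E_P|\check\psi-\psi_0(P)|,\qquad \mathcal R(k,M,\varepsilon):=\sup_{|T|\le M}\mathcal R(T).$$

The estimator $\check\psi$ may use the data, $T$, $\widehat b$ and all constants. The upper bounds below hold on any covariate space.

### 3.2 Minimax rates

**Theorem 3.1** (Upper bound). *Under Assumptions 3.1–3.3, with $r=r_k(M,\varepsilon)$ and an absolute constant $C$,*

$$\mathbb E|\widehat\psi-\psi_0|\le N^{-1/2}+C\bar Br,\qquad \mathbb E|\widehat\psi-\widetilde\psi|\le C\bar Br+\Big(\frac{C\bar Br}{N\varepsilon}\Big)^{1/2}.$$

*For fixed $\bar B$, the oracle property holds if $r=o(N^{-1/2})$ and $r=o(\varepsilon)$.*

**Theorem 3.2** (Lower bound). *For each $k\ge2$ there are $B_k,c_k>0$ such that the following holds for all $\bar B\ge B_k$ and all $N,M,\varepsilon$. If $k\ne4$, or if $k=4$ and $M\ge1/\varepsilon$, then*

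$$\mathcal R(k,M,\varepsilon)\ge c_k\big(N^{-1/2}+r_k(M,\varepsilon)\big).$$

*If $k=4$ and $M<1/\varepsilon$, the bound holds with $r_4/\log(2/\varepsilon)$ in place of $r_4$.*

Theorem 3.2 is the main result. Informally, mistakes occur near the walls on which two vertices tie. Assumption 3.2 allows mass of order $\varepsilon$ near each wall. Many walls can carry that mass at once if they lie along a curved surface.

For $k\ge5$, order $M^2$ walls can do so, and the crude union bound over pairs of vertices is sharp. For $k=3$, convexity forces a trade-off between the number of such walls and the distance between the tied vertices. This trade-off produces the exponent $4/3$.

The two theorems give the following thresholds.

**Corollary 3.1** (Root-$N$ thresholds). *Fix $k$ and $\bar B\ge B_k$, and let $M$ and $\varepsilon$ depend on $N$.*

1. *If $M\ge1/\varepsilon$, then $\mathcal R(k,M,\varepsilon)=O(N^{-1/2})$ if and only if $\varepsilon=O(N^{-1/4})$ for $k=2$, $\varepsilon=O(N^{-3/8})$ for $k=3$, and $\varepsilon=O(N^{-1/2})$ for $k\ge4$.*
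2. *If $k\ge5$ and $\varepsilon=N^{-a}$ with $1/4<a<1/2$, then $\mathcal R(k,M,\varepsilon)=O(N^{-1/2})$ if and only if $M=O(N^{a-1/4})$.*

These are worst-case statements. A particular program may be easier, and smoothness of $b_0$ in $x$ is additional information that Definition 2 does not assume.

## 4 Extensions

This section lets $k$ grow. All constants in it are absolute.

### 4.1 A small program with first-order error

**Proposition 4.1.** *Let $T$ be the vertex set of Example 2.2, with $k\ge1+\log_2(1/\varepsilon)$. There is a constant $C$ such that $\mathcal R(T)\ge\varepsilon/64$ whenever $\bar B\ge C\sqrt k$.*

The order $\sqrt k$ is that of the margin constant of the uniform distribution on the unit ball. With $\varepsilon=N^{-1/3}$, about $\frac13\log_2N$ constraints are enough to rule out root-$N$ estimation.

### 4.2 Smooth joint densities

Let $m:=\min\{k,\lceil\log_2(2M)\rceil\}$, so that $m\ge2$.

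**ASSUMPTION 4.1** (Score moments). *The vector $b_0(X)$ has a density $f$ with an integrable weak gradient on $\mathbb R^k$. Its score $\rho:=(\nabla f/f)(b_0(X))$ obeys*

$$\|v'\rho\|_{L^s}\le L\sqrt s\quad\text{for all }\|v\|=1\text{ and }2\le s\le m.$$

Integration by parts gives $k=-\mathbb E\,b_0(X)'\rho\le\mathbb E\|\rho\|\le L\sqrt{2k}$ under Assumption 3.3. Thus $L\ge\sqrt{k/2}$ in every model. Define $\mathcal R^*(k,M,\varepsilon)$ as in Definition 2, with Assumption 4.1 in place of Assumption 3.2.

**Theorem 4.2** (Minimax rate under a smooth density). *Let $r^*:=\min\{L\sqrt m\,\varepsilon^2,\varepsilon\}$. Under Assumptions 3.1, 3.3 and 4.1,*

$$\mathbb E|\widehat\psi-\psi_0|\le N^{-1/2}+13r^*,\qquad \mathbb E|\widehat\psi-\widetilde\psi|\le13r^*+\Big(\frac{26r^*}{N\varepsilon}\Big)^{1/2}.$$

*Conversely, there are constants $L_0,c>0$ such that $\mathcal R^*(k,M,\varepsilon)\ge c(N^{-1/2}+r^*)$ whenever $L\ge L_0\sqrt k$.*

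For Example 2.2 with $k\asymp\log N$ and $L\asymp\sqrt k$, the bias is $O(\varepsilon^2\log N)$. By Proposition 4.1, margin conditions on single linear combinations cannot deliver this conclusion.

## Appendix A. Proofs

### A.1 Upper bounds

Call $\nu\in T$ *reachable from $b$* if it is a maximizer at some $\tilde b$ with $\|\tilde b-b\|\le\varepsilon$. Such a vertex obeys

$$0\le h(b)-\nu'b\le(\nu(b)-\nu)'(b-\tilde b)\le\varepsilon\|\nu-\nu(b)\|.\tag{A.1}$$

Let $\Delta(b)\le2$ be the largest value of $\|\nu-\nu(b)\|$ over reachable vertices, and write $\Delta:=\Delta(b_0(X))$.

**Lemma A.1.** *Under Assumptions 3.1 and 3.3,*

$$\mathbb E|\widehat\psi-\psi_0|\le N^{-1/2}+\varepsilon\,\mathbb E\Delta,\qquad \mathbb E|\widehat\psi-\widetilde\psi|\le\varepsilon\,\mathbb E\Delta+(2\,\mathbb E\Delta/N)^{1/2}.$$

*Proof.* The oracle is unbiased, and (A.1) gives $0\le\psi_0-\mathbb E\widehat\psi\le\varepsilon\,\mathbb E\Delta$. By Assumption 3.3, a summand of $\widehat\psi$ has second moment at most one. A summand of $\widehat\psi-\widetilde\psi$ has second moment at most $\mathbb E\Delta^2\le2\,\mathbb E\Delta$. □

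*Proof of Theorem 3.1.* By Lemma A.1, it suffices to show $\mathbb E\Delta\le C\bar Br/\varepsilon$.

**Step 1. Edges.** Let $F(z)$ be the face of $K$ that maximizes $\nu'z$. Consider the graph formed by the vertices and edges of the faces $F(z)$, for $z$ in the segment $[b,\tilde b]$. Each face has a connected graph, and $F(\tilde z)\subseteq F(z)$ for all $\tilde z$ near $z$. The component containing $F(z)$ is therefore locally constant in $z$, so the graph is connected.

Each edge $e$ of this graph is orthogonal to some $z\in[b,\tilde b]$. Its unit direction $v_e$ thus obeys $|v_e'b|\le\varepsilon$. Following a simple path from $\nu(b)$ to a reachable vertex gives

$$\Delta(b)\le\sum_{e\text{ edge of }K}\operatorname{length}(e)\,1\{|v_e'b|\le\varepsilon\}.\tag{A.2}$$

For $k=2$, the edges have total length at most $2\pi$, so $\mathbb E\Delta\le2\pi\bar B\varepsilon$. For any $k$ there are at most $M^2/2$ edges, so $\mathbb E\Delta\le\min\{\bar BM^2\varepsilon,2\}$. This settles $k\ne3$.

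For $k=3$, Euler's formula gives at most $3M$ edges. Hence

$$\Pr(\Delta>0)\le3\bar B\pi_0,\qquad\pi_0:=\min\{1,M\varepsilon\}.\tag{A.3}$$

**Step 2. Slices.** Let $k=3$ and $0<\eta\le2$. I claim that

$$\Pr(\Delta\ge\eta)\le C\bar B\varepsilon^{1/2}\eta^{-3/2}.\tag{A.4}$$

Cut $K$ by the planes $\{\nu_j=a\}$, for $j\in\{1,2,3\}$ and $a\in(\eta/4)\mathbb Z$. There are at most $C/\eta$ nonempty slices. A planar compact convex set of diameter at most 2 contains a convex polygon with at most $C\tau^{-1/2}$ vertices within Hausdorff distance $\tau\le2$ of it (Bronshtein and Ivanov, 1975). Choose such a polygon in each slice, with $\tau=\varepsilon\eta$.

Let $P_1,P_2$ be the polygons in two adjacent parallel slices. Their Minkowski sum is planar, so it has at most $C(\varepsilon\eta)^{-1/2}$ vertices. Write each vertex as $\mu_1+\mu_2$ with $\mu_i\in P_i$, and record the unit direction of $\mu_1-\mu_2$. In total, at most $C\varepsilon^{-1/2}\eta^{-3/2}$ directions are recorded. They do not depend on $b$.

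Now suppose $\|b\|\le1$ and $\Delta(b)\ge\eta$. Move a distance $\eta$ from $\nu(b)$ toward the vertex attaining $\Delta(b)$. By (A.1), every point $\mu$ of this segment obeys $\mu'b\ge h(b)-\varepsilon\eta$. Some coordinate varies by more than $\eta/2$ along the segment, so it meets two adjacent parallel slices.

For those slices, take the vertex $\mu_1+\mu_2$ of $P_1+P_2$ that maximizes the inner product with $b$. Each $\mu_i$ then maximizes it over $P_i$, so

$$h(b)-2\varepsilon\eta\le\mu_i'b\le h(b),\qquad i=1,2.$$

Since $\|\mu_1-\mu_2\|\ge\eta/4$, the recorded direction $v$ obeys $|v'b|\le8\varepsilon$. Assumption 3.2 and a union bound prove (A.4).

**Step 3. Integration.** By (A.3) and (A.4),

$$\mathbb E\Delta\le C\bar B\int_0^2\min\{\pi_0,\varepsilon^{1/2}\eta^{-3/2}\}\,d\eta\le C\bar B\min\{\pi_0,(\pi_0\varepsilon)^{1/3}\}.$$

For the second term in the minimum, split the integral at $\eta=(\varepsilon/\pi_0^2)^{1/3}$. The last minimum equals $r_3/\varepsilon$. □

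### A.2 Three lemmas for the lower bounds

Below I specify finite point sets in the unit ball. Discarding points that are not vertices of the convex hull leaves $h$ unchanged.

**Lemma A.2** (Mean-preserving spreads). *Let $(Z,U)$ be random vectors in $\mathbb R^k$ with $\|Z\|\le1/2$ and $\|U\|\le\varepsilon/2$. Let $\zeta$ be an independent fair sign. If the laws of $Z$ and $Z+\zeta U$ both obey Assumption 3.2, then*

$$\mathcal R(T)\ge\tfrac12\big[\mathbb Eh(Z+\zeta U)-\mathbb Eh(Z)\big].$$

*The same holds for the risk defined with Assumption 4.1 if both laws obey that assumption.*

*Proof.* Let $X=(X_1,X_2)$ be uniform on the square, and realize $(Z,U)$ as a measurable function of $X_1$. Set $\widehat b(X)=Z$ and $\mathbf S=Z+YU/\varepsilon$, where $Y\in\{-1,1\}$. Then $\|\mathbf S\|\le1$. Under $P_0$, let $Y$ be an independent fair sign, so that $b_0(X)=Z$.

Divide $[0,1]$ into $J$ equal intervals. For $\omega\in\{-1,1\}^J$, let $g_\omega$ equal $\omega_j$ on the left half of interval $j$ and $-\omega_j$ on its right half. Under $P_\omega$, let $\mathbb E[Y\mid X]=\varepsilon g_\omega(X_2)$. Then $b_0(X)=Z+g_\omega(X_2)U$ has the law of $Z+\zeta U$ for every $\omega$. All these laws belong to the model.

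Draw $\omega$ uniformly. If the $N$ values of $X_2$ lie in distinct intervals, the observed signs are independent and fair. So the mixture of the $P_\omega^N$ is within $N^2/J$ of $P_0^N$ in total variation.

Let $\gamma$ be the bracketed difference in the statement. For any estimator, the risks under $P_0^N$ and under the mixture sum to at least $\gamma(1-N^2/J)$. Let $J\to\infty$. □

For $j\in\{k-1,k\}$, let $W_j$ have density proportional to $(1-\|w\|^2)_+^{2k}$ on $\mathbb R^j$. Its score is $\rho_W=-4kW_j/(1-\|W_j\|^2)$. Since $1-\|W_j\|^2$ has the $\mathrm{Beta}(2k+1,j/2)$ law,

$$\mathbb E(1-\|W_j\|^2)^{-k}=\prod_{i=1}^k\Big(1+\frac{j/2}{2k+1-i}\Big)\le(3/2)^k.$$

The direction of $W_j$ is uniform and independent of its length. A coordinate of a uniform direction has $L^s$ norm at most $C\sqrt{s/j}$. Therefore

$$\|v'\rho_W\|_{L^s}\le C\sqrt{ks}\,\|v\|,\qquad2\le s\le k.\tag{A.5}$$

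**Lemma A.3** (Parametric term). *For $B_k$ and $L_0$ large enough, the risks in Theorems 3.2 and 4.2 are at least $N^{-1/2}/16$.*

*Proof.* Let $T=\{e_1\}$, the first coordinate vector. Set $\mathbf S=\widehat b(X)=(\pm e_1+W_k)/2$, where $X_1$ generates $W_k$ and the sign is positive when $X_2\le1/2$. For any value of $\pi=\Pr(X_2\le1/2)$, this vector has a density on the unit ball bounded in terms of $k$. This gives Assumption 3.2.

The score of a finite mixture is the conditional expectation of the component score. Thus (A.5) and Jensen's inequality give Assumption 4.1.

Here $\psi_0=\pi-1/2$. Keep $X_2$ independent of $X_1$ and uniform on each half of $[0,1]$. Compare $\pi=1/2$ with $\pi=1/2+1/(4\sqrt N)$. The $\chi^2$ divergence between the two samples is at most $e^{1/4}-1$, so their total variation distance is below $1/2$. The two-point bound completes the proof. □

In the next lemma and in the proof of Theorem 3.2, $\delta:=\delta_0\varepsilon$, where $\delta_0$ is a sufficiently small absolute constant.

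**Lemma A.4** (Measures on kinks). *Let $1\le d\le k-1$. Let $H$ be the maximum of at most $M$ affine functions on $\mathbb R^d$, each with coefficient vector (slope and intercept) of norm at most 4. Let $\sigma$ be a finite measure on the ball of radius 4, and let $u(y)$ be a measurable field of unit vectors. Suppose that, for some $\kappa,\eta>0$:*

*(i) every slab of half-width $\delta$ has $\sigma$-measure at most $\kappa\delta$;*

*(ii) for $\sigma$-almost every $y$ and every $\tilde y$ with $\|\tilde y-y\|\le\delta/40$,*

$$H(\tilde y+\delta u(y))+H(\tilde y-\delta u(y))-2H(\tilde y)\ge\eta\delta/16.$$

*Then $\mathcal R(k,M,\varepsilon)\ge c_k\,\sigma(\mathbb R^d)\,\eta\delta/\kappa$ whenever $\bar B\ge B_k$.*

*Proof.* Constants in this proof may depend on $k$.

**Step 1.** Covering the ball by slabs gives $\sigma(\mathbb R^d)\le5\kappa$. Draw $y$ from the sub-probability measure $\sigma/(5\kappa)$. Let $V$ be uniform on the ball of radius $\delta/40$ around $y$, and let $u=u(y)$. With the remaining probability, let $V$ be uniform on $[0,1]^d$ and $u=0$.

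Both $V$ and $V+\zeta\delta u$ fall in any slab of half-width $t$ with probability at most $Ct$. This is clear for the uniform component. For the other component there are two cases.

- If $t\ge\delta$, then $y$ must lie in a slab of half-width $3t$. By (i), this has probability at most $t$.
- If $t<\delta$, then $y$ must lie in a slab of half-width $3\delta$, which has probability at most $\delta$. Given $(y,\zeta)$, the event has probability at most $Ct/\delta$.

**Step 2.** Let $V_2$ be independent and uniform on $[0,1]^{k-1-d}$. For a small constant $a>0$, the vectors

$$Z=a(V,V_2,1),\qquad U=a(\delta u,0,0)$$

obey the norm bounds of Lemma A.2. Map each affine function $\alpha'y+\alpha_0$ to the point $(\alpha,0,\alpha_0)/4$. Then $h(a(y,y_2,1))=aH(y)/4$.

To verify Assumption 3.2, split a unit vector as $v=(v_1,v_2,v_3)$. If $\|v_1\|$ and $\|v_2\|$ are both below a small constant, then $|v'Z|\ge a/2$, so $\Pr(|v'Z|\le t)\le2t/a$. Otherwise, apply the slab bound to the block with the larger coefficient, conditionally on the other block. The same argument applies to $Z+\zeta U$.

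By (ii), $\mathbb Eh(Z+\zeta U)-\mathbb Eh(Z)\ge\frac a8\cdot\frac{\sigma(\mathbb R^d)}{5\kappa}\cdot\frac{\eta\delta}{16}$. Apply Lemma A.2. □

### A.3 Proof of Theorem 3.2

Lemma A.3 supplies the term $N^{-1/2}$. It remains to construct inputs for Lemma A.4.

**Step 1. Two constraints.** Take $d=1$, $H(y)=|y|$ and $u=1$, and let $\sigma$ put mass $\delta$ at zero. Conditions (i) and (ii) hold with $\kappa=\eta=1$. This gives the bound $c\delta^2$.

**Step 2. Three constraints: the measure.** Take $d=2$ and set

$$M_1:=\min\{M,1/\delta\},\qquad n:=\max\{1,\lfloor(M_1^2\delta)^{1/3}\rfloor\},\qquad\eta:=1/n.$$

Then $n\le\delta^{-1/3}$. Tile $[0,1]^2$ by $n^2$ squares of side $\eta$, with centers $o_i$. Around $o_i$ draw a circle of radius $R_i$, where the radii are independent and uniform on $[\eta/8,\eta/4]$. Let $\sigma_0$ be arc length on these circles, multiplied by $\sqrt{\delta/\eta}$. I show that (i) holds for some choice of radii, with $\kappa$ absolute.

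Fix a slab of half-width $2\delta$, and let $d_i$ be the distance from $o_i$ to its middle line. Only circles with $d_i\le\eta$ can meet the slab. There are at most $3n$ of these, since either each row or each column contains at most three. The length of circle $i$ inside the slab is

$$\int_{|s-d_i|\le2\delta,\ |s|<R_i}\frac{2R_i\,ds}{\sqrt{R_i^2-s^2}}\le C\sqrt{\eta\delta}\,Q_i,\qquad Q_i:=\min\Big\{1,\sqrt{\delta/|R_i-d_i|}\Big\}.$$

To see this, use $R_i^2-s^2\ge R_i(R_i-|s|)$ and treat the cases $|R_i-d_i|\ge4\delta$ and $|R_i-d_i|<4\delta$ separately.

The radius has density $8/\eta$. Hence $\mathbb EQ_i\le8\sqrt{n\delta}$ and $\mathbb EQ_i^2\le16n\delta(1+\log(1/\delta))$. Summing over the relevant circles gives, for small $\delta_0$,

$$\sum\mathbb EQ_i\le24,\qquad\sum\mathbb EQ_i^2\le48\delta^{1/3}(1+\log(1/\delta))\le\delta^{1/4}.$$

Put $\lambda=\frac14\log(1/\delta)$. For $x\in[0,1]$ we have $e^{\lambda x}\le1+\lambda x+e^\lambda x^2$. Independence and Markov's inequality now give

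$$\Pr\Big(\sum Q_i>36\Big)\le\exp(-36\lambda+24\lambda+1)=e\delta^3.$$

Within the unit square, every slab of half-width $\delta$ is contained in one of $C\delta^{-2}$ fixed slabs of half-width $2\delta$. By a union bound, some choice of radii gives every such slab $\sigma_0$-measure at most $C\delta$. Fix these radii.

**Step 3. Three constraints: the program.** Cut each circle into $\lceil4\pi\sqrt{\eta/\delta}\rceil$ equal arcs. An arc of circle $i$ has length at most $\sqrt{R_i\delta}/4$ and $\sigma_0$-measure at least $c\delta$. There are at least $n^{3/2}\delta^{-1/2}\ge M_1/3$ arcs.

Keep $\lfloor M/2\rfloor$ arcs, or all of them if there are fewer. Let $\sigma$ be the restriction of $\sigma_0$ to the kept arcs. Then (i) still holds, and $\sigma(\mathbb R^2)\ge cM_1\delta$.

For each kept arc, on circle $i$ and with midpoint $z$, include the two affine functions

$$y\mapsto\|y\|^2+R_i^2-\|y-o_i\|^2,\qquad y\mapsto\|y\|^2-\|y-z\|^2.$$

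These are a secant plane and a tangent plane of a paraboloid. Let $H$ be the maximum of all included functions, and put $H_0:=H-\|\cdot\|^2$. Let $u(y)$ be the outward normal to the circle at $y$.

Take $y$ on a kept arc of radius $R$, and $\|\tilde y-y\|\le\delta/40$. The point $\tilde y$ lies outside all the other discs, and $R\ge\delta^{1/3}/8\ge64\delta$. Therefore

$$\begin{aligned}H_0(\tilde y)&\le R^2-(R-\delta/40)^2\le R\delta/20,\\ H_0(\tilde y-\delta u)&\ge R^2-(R-39\delta/40)^2\ge39R\delta/40,\\ H_0(\tilde y+\delta u)&\ge-(\sqrt{R\delta}/4+2\delta)^2\ge-R\delta/4.\end{aligned}$$

The second difference of $\|\cdot\|^2$ is positive. So that of $H$ is at least $R\delta/2\ge\eta\delta/16$, which is (ii). Since $\eta\ge\min\{1,(M_1^2\delta)^{-1/3}\}$, Lemma A.4 gives

$$\mathcal R(3,M,\varepsilon)\ge cM_1\eta\delta^2\ge c\min\{M_1\delta^2,M_1^{1/3}\delta^{5/3}\}\ge c\,r_3(M,\varepsilon).$$

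**Step 4. Five or more constraints: the program.** Take $d=4$ and write $y=(w,s,z)\in\mathbb R^2\times\mathbb R\times\mathbb R$. Now let $n=\lceil\delta^{-1/4}\rceil$ and $\ell=1/n$, so that $\delta/16\le\ell^4\le\delta$.

Tile $[0,1]^2$ by $n^2$ squares of side $\ell$, and let $\Lambda$ be the set of their centers. Tile $[0,1]$ by $n^2$ intervals of length $\ell^2$, with midpoints $s_j$. Define

$$F(w):=\max_{o\in\Lambda}(2o'w-\|o\|^2)=\|w\|^2-\operatorname{dist}(w,\Lambda)^2.$$

Let $\sigma_0$ be the image of Lebesgue measure on $[0,1]^3$ under $(w,s)\mapsto(w,s,s^2-F(w))$.

Keep $n_1=\min\{\lfloor M/2\rfloor,n^2\}$ squares and $n_1$ intervals. Let $\sigma$ be the restriction of $\sigma_0$ to their products. Its mass is $n_1^2\ell^4\ge c\min\{M^2\delta,1\}$. Let $H$ be the maximum of the functions

$$2o'w-\|o\|^2+z,\qquad2s_js-s_j^2,$$

over the kept squares and intervals. Let $u$ be the unit vector in the $z$ direction.

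At a point of the support of $\sigma$, all these functions are at most $s^2$. One function of the first kind equals $s^2$, and one of the second kind is at least $s^2-\delta/4$. The second difference at that point is therefore at least $3\delta/4$. Since $H$ is 3-Lipschitz, a shift of $\delta/40$ lowers it by at most $3\delta/10$. So (ii) holds with $\eta=1$.

**Step 5. Five or more constraints: the measure.** Consider a slab of half-width $\delta$ with unit normal $(v_w,v_s,v_z)$.

Suppose first that $|v_z|\le1/10$. Then one of the other three coordinates of the normal exceeds $1/2$ in absolute value. The partial derivatives of $s^2-F(w)$ are at most 2 in absolute value. So the function $v_w'w+v_ss+v_z(s^2-F(w))$ is monotone in that coordinate, with absolute slope at least $3/10$. The slab has measure at most $C\delta$.

Now suppose $|v_z|>1/10$. Dividing by $v_z$ and completing squares shows that points of the slab obey

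$$|(s-s_*)^2-Q(w)-c_*|\le10\delta,\qquad Q(w):=\|w-a\|^2-\operatorname{dist}(w,\Lambda)^2,\tag{A.6}$$

for some $c_*$ and some $a,s_*$ with $\|a\|,|s_*|\le5$.

The disc $\|w-a\|\le2\ell$ has area at most $C\sqrt\delta$. For each $w$, the set of $s$ obeying (A.6) has length at most $C\sqrt\delta$. The disc thus contributes at most $C\delta$.

Outside the disc, fix $s$. Then (A.6) confines $Q(w)$ to an interval $[\tau,\tau+20\delta]$. Both $20\delta$ and $\operatorname{dist}(w,\Lambda)^2$ are at most $\ell^2/2$, so $\tau\le\|w-a\|^2\le\tau+\ell^2$. If any such $w$ lies outside the disc, then $\tau\ge3\ell^2$ and $\|w-a\|^2\le2\tau$.

Consider the points with $|w_1-a_1|\ge|w_2-a_2|$. They obey $|w_1-a_1|\ge\sqrt{\tau/2}\ge\ell$. On each half-line $\pm(w_1-a_1)\ge\sqrt{\tau/2}$, the function $Q$ is continuous and monotone in $w_1$. Indeed, if $o$ is the center nearest to $w$, then

$$\pm\partial_1Q=\pm2(o_1-a_1)\ge2|w_1-a_1|-\ell\ge\sqrt{\tau/2}.$$

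So for each $w_2$, the admissible $w_1$ have length at most $C\delta/\sqrt\tau$. The coordinate $w_2$ ranges over an interval of length at most $C\sqrt\tau$. These points therefore have area at most $C\delta$, and the remaining points are handled symmetrically.

Integrating over $s$ proves (i) with $\kappa$ absolute. Lemma A.4 gives the bound $c_k\min\{M^2\delta^2,\delta\}$ for all $k\ge5$.

**Step 6. Four constraints, any $M$.** Take $d=3$. Repeat Step 4 with $w$ scalar, replacing the squares by $n^2$ intervals of length $\ell^2$. The mass of $\sigma$, condition (ii) and the case $|v_z|\le1/10$ are unchanged.

Now $\operatorname{dist}(w,\Lambda)^2\le\delta/4$. So (A.6) implies $|\alpha_+\alpha_--c_*|\le11\delta$, where $\alpha_\pm=(s-s_*)\pm(w-a)\in[-12,12]$. This set has area at most

$$\int_{-12}^{12}\min\{24,22\delta/|\alpha|\}\,d\alpha\le C\delta\log(1/\delta).$$

Lemma A.4 with $\kappa=C\log(1/\delta)$ gives the bound $c\,r_4/\log(2/\varepsilon)$.

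**Step 7. Four constraints, $M\ge1/\varepsilon$.** Take $d=3$ and $y=(w,z)\in\mathbb R^2\times\mathbb R$. Tile $[0,1]^2$ by $n^4$ squares of side $\ell^2$, and keep $\min\{M-1,n^4\}$ of them. Let $\sigma$ be the image of Lebesgue measure on the kept squares under $w\mapsto(w,\|w\|^2)$. Its mass is at least $c\min\{M\delta,1\}\ge c\delta_0$.

Let $H$ be the maximum of $z$ and the functions $2o'w-\|o\|^2$, over the kept centers $o$. Let $u$ point in the $z$ direction. As in Step 4, the second difference is at least $\delta-\delta/2-3\delta/10$, so (ii) holds with $\eta=1$.

Slabs with $|v_z|\le1/10$ are handled as in Step 5. Any other slab corresponds to a disc or annulus in $w$ of area at most $20\pi\delta$. So (i) holds with $\kappa$ absolute, and Lemma A.4 gives the bound $c\varepsilon$. □

### A.4 Proofs for Section 4

*Proof of Proposition 4.1.* Let $\delta=\varepsilon/8$. Take independent fair signs $\xi_j$, variables $V_j$ uniform on $[0,1]$, and $V_0$ uniform on $[-1/2,1/2]$. Set

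$$w_j=\frac{\xi_jV_j}{8\sqrt n},\qquad Z=\Big(w,\ \frac{\|w\|_1}{\sqrt n}+\delta V_0\Big),\qquad U=(0,\delta).$$

Then $\|Z\|\le1/2$, and (2.1) gives

$$\mathbb Eh(Z+\zeta U)-\mathbb Eh(Z)=\tfrac\delta2\,\mathbb E(1-|V_0|)\ge\varepsilon/32.$$

Since $U$ is constant, Lemma A.2 applies once $v'Z$ is shown to have density at most $C\sqrt n$ for every unit vector $v=(v_w,v_z)$. Write

$$v'Z=\frac1{8\sqrt n}\sum_{j=1}^na_jV_j+v_z\delta V_0,\qquad a_j=v_{w,j}\xi_j+\frac{v_z}{\sqrt n}.$$

Note that $\|a\|=\|v_w+v_z\xi/\sqrt n\|$. By Ball (1986), $\sum a_jV_j$ has density at most $\sqrt2/\|a\|$. So, given $\xi$, the density of $v'Z$ is at most $C\sqrt n/\|a\|$.

If $|v_z|\le1/2$, then $\|a\|\ge1/3$ for every $\xi$, and the claim follows.

Suppose $|v_z|>1/2$. We have $\|a\|^2=1+2v_zv_w'\xi/\sqrt n$ and $2|v_z|\|v_w\|\le1$. Hoeffding's inequality gives $\Pr(\|a\|^2\le1/2)\le e^{-n/8}$. The points $v_z\xi/\sqrt n$ are more than $1/\sqrt n$ apart, so at most one $\xi$ has $\|a\|<1/(2\sqrt n)$. For that $\xi$, the term $v_z\delta V_0$ bounds the conditional density by $2/\delta$. The density of $v'Z$ is therefore at most

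$$C\sqrt n\,\big(\sqrt2+2\sqrt n\,e^{-n/8}\big)+2^{1-n}/\delta\le C\sqrt n,$$

because $2^{-n}\le\varepsilon$. □

*Proof of Theorem 4.2.* **Step 1. Gaussian perturbations.** Let $G\sim N(0,I_k)$ be independent of $X$, and let $\nu$ attain $\Delta(b)$. By (A.1),

$$h(b+\varepsilon G)-h(b)-\varepsilon\nu(b)'G\ge\varepsilon\big((\nu-\nu(b))'G-\Delta(b)\big)_+.$$

Write $b_0=b_0(X)$. Since $\mathbb E(G_1-1)_+>1/13$,

$$\varepsilon\,\mathbb E\Delta\le13\big[\mathbb Eh(b_0+\varepsilon G)-\mathbb Eh(b_0)\big].\tag{A.7}$$

**Step 2. Integration by parts.** The function $h_\lambda(b)=\lambda^{-1}\log\sum_{\nu\in T}e^{\lambda\nu'b}$ is smooth and has gradient in $K$. It converges uniformly to $h$ as $\lambda\to\infty$. The heat equation and integration by parts against $f$ give

$$\frac d{dt}\mathbb Eh_\lambda(b_0+\sqrt tG)=\tfrac12\mathbb E\operatorname{tr}\nabla^2h_\lambda(b_0+\sqrt tG)=-\tfrac12\mathbb E\,\nabla h_\lambda(b_0+\sqrt tG)'\rho\le\tfrac12\mathbb Eh(-\rho).$$

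So the bracket in (A.7) is at most $\varepsilon^2\,\mathbb Eh(-\rho)/2$.

If $m=k$, then $\mathbb Eh(-\rho)\le\mathbb E\|\rho\|\le L\sqrt{2m}$. Otherwise,

$$\mathbb Eh(-\rho)\le\Big(\sum_{\nu\in T}\mathbb E|\nu'\rho|^m\Big)^{1/m}\le M^{1/m}L\sqrt m\le2L\sqrt m.$$

Together with $\Delta\le2$, this gives $\varepsilon\,\mathbb E\Delta\le13r^*$. Lemma A.1 proves the upper bounds.

**Step 3. The program for the lower bound.** Let $n=\lfloor m/2\rfloor$. Then $n\ge m/3$, $2n\le k$ and $2^n\le M$. For $\xi\in\{-1,1\}^n$, let $u_\xi=(\xi/\sqrt n,0)\in\mathbb R^k$.

By a volume comparison, the unit ball of $\mathbb R^{n-1}$ contains $2^{n-1}$ points at mutual distance at least $1/2$. Lift them to a hemisphere in the next $n$ coordinates of $\mathbb R^k$. This gives unit vectors $g_\xi=g_{-\xi}$, orthogonal to all the $u$'s, with $g_\xi'g_{\tilde\xi}\le7/8$ whenever $\tilde\xi\ne\pm\xi$.

Take $T=\{(u_\xi+g_\xi)/\sqrt2\}$. At $g_\xi/4$, the vertices indexed by $\pm\xi$ exceed all others by at least $1/(32\sqrt2)>2/100$. Hence

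$$h(b)=(|u_\xi'b|+g_\xi'b)/\sqrt2\qquad\text{if }\|b-g_\xi/4\|\le1/100.\tag{A.8}$$

**Step 4. The distribution.** Let $V$ have density proportional to $(1-|t|/(2m))_+^{2m}$. This density is at least $1/8$ on $[-1,1]$. Its score obeys $\mathbb E|\rho_V|^m=(2m+1)/(m+1)\le2$.

Draw $\xi$ uniformly. Given $\xi$, let $W$ have the law of $W_{k-1}$ on $u_\xi^\perp$, and let $V$ be independent of both. For a large constant $C_1$, set

$$a=\frac{C_1\sqrt k}L,\quad\tau=\frac{C_1}{L\sqrt m},\quad\delta=\frac\varepsilon{400},\qquad Z=\frac{g_\xi}4+aW+\tau Vu_\xi,\quad U=\delta u_\xi.$$

Take $L_0\ge400C_1$. Then $a\le1/400$ and $\tau|V|\le2a$, so (A.8) applies to both $Z$ and $Z+\zeta U$.

Given $(\xi,\zeta)$, each of these vectors has a compactly supported Lipschitz density with score $\rho_W/a+\rho_Vu_\xi/\tau$. For unit $v$, Khintchine's inequality gives $\|v'u_\xi\|_{L^s}\le\sqrt{s/n}$. Combining this with (A.5), for $2\le s\le m$,

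$$\big\|v'(\rho_W/a+\rho_Vu_\xi/\tau)\big\|_{L^s}\le\frac{C\sqrt{ks}}a+\frac{2\sqrt{s/n}}\tau\le L\sqrt s$$

once $C_1$ is large. Mixing over $(\xi,\zeta)$ does not increase these norms. So both laws obey Assumption 4.1.

Finally, (A.8) gives

$$\mathbb Eh(Z+\zeta U)-\mathbb Eh(Z)=\frac{\mathbb E(\delta-\tau|V|)_+}{\sqrt2}\ge c\,\delta\min\{1,\delta/\tau\}\ge c\,r^*.$$

Lemmas A.2 and A.3 complete the proof. □

## References

Abernethy, J., Lee, C., Sinha, A., and Tewari, A. (2014). Online linear optimization via smoothing. *Conference on Learning Theory*.

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Ball, K. (1986). Cube slicing in $\mathbb R^n$. *Proceedings of the American Mathematical Society*, 97.

Beier, R. and Vöcking, B. (2006). Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35.

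Ben-Michael, E. (2025). Partial identification via conditional linear programs: estimation and policy learning. Preprint.

Bronshtein, E. M. and Ivanov, L. D. (1975). The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 16.

Carbery, A. (2009). Large sets with limited tube occupancy. *Journal of the London Mathematical Society*, 79.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields*, 162.

Ewald, G., Larman, D. G., and Rogers, C. A. (1970). The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika*, 17.

Honoré, B. E. and Tamer, E. (2006). Bounds on parameters in panel dynamic discrete choice models. *Econometrica*, 74.

Hu, Y., Kallus, N., and Mao, X. (2022). Fast rates for contextual linear optimization. *Management Science*, 68.

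Ji, W., Lei, L., and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

Khandamiryan, G. and Semenova, V. (2026). Adaptive estimation of aggregated values of conditional linear programs. arXiv:2606.08359.

Levis, A. W., Bonvini, M., Zeng, Z., Keele, L., and Kennedy, E. H. (2023). Covariate-assisted bounds on causal effects with instrumental variables. arXiv:2301.12106.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Annals of Statistics*, 44.

Semenova, V. (2023). Adaptive estimation of intersection bounds: a classification approach. arXiv:2303.00982, March 2023 version.

Whitehouse, J., Chen, Q., Austern, M., and Syrgkanis, V. (2025). Inference on optimal policy values and other irregular functionals via softmax smoothing. arXiv:2507.11780.

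Zajíček, L. (1979). On the differentiation of convex functions in finite and infinite dimensional spaces. *Czechoslovak Mathematical Journal*, 29.
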